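# On Inverse Ackermann Rates in Repeated Games with Incomplete Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A player repeatedly plays a zero-sum matrix game which he knows only to belong to a given finite list. He observes his own payoffs, but not his opponent's moves. Let $\lambda_2=\log^*$, $\lambda_3=\log^{**},\ldots$ be the inverse Ackermann hierarchy. For every $d\ge2$ we construct a list of $d+1$ games for which the optimal expected loss in $T$ stages, relative to the value, is $\lambda_d(T)-\lambda_d(\lambda_d(T))+O(1)$. The same formula gives the optimal expected number of stages at which the player's mixed strategy earns less than the value against the column played. For this second measure we prove a converse: with any list of $d+1$ games it is either bounded or eventually at least a positive power of $\lambda_d(T)$.

## 1. Introduction

Baños [3] and Megiddo [12] proved that a player who sees only his own payoffs can secure the value of an unknown matrix game in the long run. Megiddo asked how fast this can be done, particularly when the player starts with partial information. He also observed that the maximin in pure strategies can be secured at all but a bounded number of stages. We study the rate, and the analogous count of stages, when the partial information is a finite list of possible games.

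The strategy of Auer, Cesa-Bianchi, Freund and Schapire [2] loses $O(\sqrt T)$ in $T$ stages. Ito, Luo, Maiti, Tsuchiya and Wu [6] obtain $O(\log T)$ in games with a strict saddle point. They also show that, with noisy payoffs, order $\sqrt T$ can be unavoidable. Polylogarithmic bounds are known when the opponent's moves are observed [11,15], and Kosoy [7] treats more general classes of hypotheses. For stochastic bandits with a known structure, there are conditions for bounded loss and logarithmic lower bounds [1,8,9]. In the Bayesian theory of repeated games, Zamir [14] found total error terms of orders $1$, $\log T$ and $\sqrt T$; see also [13]. We know of no published finite list of games whose optimal loss is unbounded but $o(\log T)$.

Consider, however, the three games

$$G^0=\begin{bmatrix}0&0\\1&-1\\-1&1\\-1&-1\end{bmatrix},\quad
G^1=\begin{bmatrix}0&0&0&0\\2&2&1&-1\\-1&1&2&2\\-1&-1&-1&-1\end{bmatrix},\quad
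G^2=\begin{bmatrix}0&0&0&1&1\\1&-1&-1&1&-1\\-1&1&-1&-1&1\\0&0&0&-1&-1\end{bmatrix}.$$

Their values are $0$, $\frac12$ and $0$. A player who believes in $G^0$ is content with the top row. To guard against $G^1$, he must try the middle rows about $\log T$ times. These trials are free in $G^0$ but can be exploited in $G^2$, so he must also guard against $G^2$, using the costly bottom row. One such play, hidden among $t$ plays of the top row, justifies about $t$ further trials, and these last for about $2^t$ stages. The optimal loss turns out to be
$$\log^*T-\log^*\log^*T+O(1).$$

We show that each additional game can move the rate one level down the inverse Ackermann hierarchy. For the count of stages we also show that no list of the same size has an unbounded rate at a lower level. We do not prove this converse for the loss.

## 2. The games and the strategy

A game is a real matrix $G$ with value $v(G)$. Player I chooses rows and maximizes. He knows that $G$ belongs to a finite list $\mathcal G$ of games with the same rows. At stage $t$ he privately selects a mixed strategy $x_t$, possibly at random, and his row is drawn from it. Simultaneously, player II chooses a column. Player I observes his row and his payoff $X_t$, and has perfect recall. Player II knows $G$ and all past rows and columns.

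A stage is *deficient* if the expected payoff of $x_t$ against the column played is less than $v(G)$. An informed player can avoid deficient stages altogether. For a strategy $\sigma$ of player I, define

$$L_T(\sigma,G)=\sup E\sum_{t=1}^T\bigl(v(G)-X_t\bigr),\qquad D_T(\sigma,G)=\sup E\,\#\{t\le T: t\text{ is deficient}\},$$

where the suprema are over strategies of II. Let $L_T(\mathcal G)=\inf_\sigma\max_{G\in\mathcal G}L_T(\sigma,G)$, and define $D_T(\mathcal G)$ likewise. Since II can switch to an optimal strategy at any time, $L_T(\sigma,G)$ is nonnegative and nondecreasing in $T$.

Define
$$A_1(m)=2^m,\qquad A_{h+1}(0)=1,\qquad A_{h+1}(m+1)=A_h(A_{h+1}(m)),$$
and let $\lambda_h(x)=\min\{m\ge0:A_h(m)\ge x\}$. Thus $\lambda_2=\log^*$. Each $A_h$ is increasing, its values are powers of two, and $A_{h+1}\ge A_h$. For $h\ge2$ we have $A_h(m+1)\ge2^{A_h(m)}\ge A_h(m)^2$. Consequently,

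$$A_h(m)^a\le A_h(am)\qquad(h,a,m\text{ positive integers}),\tag{1}$$
$$\lambda_h(xy)\le\max(\lambda_h(x),\lambda_h(y))+1\qquad(h\ge2;\ x,y>0).\tag{2}$$

Fix $d\ge2$. Our games have $2d$ rows, arranged in *levels* $0,\ldots,d$. Levels $0$ and $d$ have one row each, called row $0$ and row $d$. Every other level $h$ has two rows, $(h,+)$ and $(h,-)$. To *play level $h$* is to use the uniform mixture of its rows.

For $s=\pm1$, the *plain column* of sign $s$ has $0$ in row $0$, $\pm s$ in each row $(h,\pm)$, and $-1$ in row $d$. The list $\mathcal G_d$ consists of the following games.

- $G^0$ has the two plain columns.
- $G^1$ has the four columns obtained from a plain column by changing one of its entries at level 1 to $2$.
- $G^h$, for $2\le h\le d$, has three columns for each sign. The *quiet* column is the plain column with its entries at level $h$ changed to $0$. The *trap* is the quiet column with its entries at level $h-1$ changed to $-1$. The *mask* is the plain column with its entry in row $0$ changed to $1$.

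For $d=2$ the two traps coincide, and we obtain the games of the introduction.

For $h\ne1$ we have $v(G^h)=0$. Row $0$ guarantees this amount, and II holds I to it by mixing the plain or quiet columns equally. Also $v(G^1)=\frac12$. Level 1 guarantees it, and II can mix the two columns whose entries at level 1 are $2$ and $-1$.

An *alarm* is a payoff which is impossible in $G^0$ in the row played. In $G^1$ the only alarm is the payoff $2$, which occurs in no other game of the list. The following strategy has an integer parameter $m_0\ge0$.

**Strategy $S(m_0)$**

0. Set $n=2$.
1. Begin *round $n$* by playing level 1 twice.
2. For $h=2,\ldots,d$ in turn, play a block of $n$ stages, as follows. If $n=A_h(m)$ for some $m\ge1$, and either $h<d$ or $m>m_0$, secretly choose one stage of the block uniformly and play level $h$ there. This is *test $m$ of level $h$*. At all other stages play row $0$.
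3. Double $n$ and go to 1.

At the first alarm, leave this loop. From then on play level 1 if the payoff was $2$, and row $0$ otherwise.

Our results are the following.

**Theorem 1.** *For each fixed $d\ge2$, both $L_T(\mathcal G_d)$ and $D_T(\mathcal G_d)$ equal*
$$\lambda_d(T)-\lambda_d(\lambda_d(T))+O(1).$$

**Theorem 2.** *Let $\mathcal G$ be any list of at most $d+1$ games, where $d\ge2$. Either $D_T(\mathcal G)$ is bounded, or there is $c>0$ such that $D_T(\mathcal G)\ge\lambda_d(T)^c$ for all large $T$. For a list of two games, the same holds with $\log\log T$ in place of $\lambda_d(T)$.*

In particular, $d+1$ is the least number of games for which $D_T$ can be of order $\lambda_d(T)$.

## 3. Proof of Theorem 1

Constants in this section depend only on $d$. All entries are at least $-1$, so for $G\in\mathcal G_d$,
$$L_T(\sigma,G)\le(1+v(G))\,D_T(\sigma,G).\tag{3}$$

**Lemma 1.** *For all $T$, the strategy $\sigma=S(m_0)$ satisfies*
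$$D_T(\sigma,G^0)\le\max(\lambda_d(T)-m_0,\,0),\qquad D_T(\sigma,G^h)\le3A_d(m_0)+4d\quad(1\le h\le d).$$

*Proof.* No stage after an alarm is deficient.

In $G^0$, only the tests of level $d$ are deficient. Test $m$ takes place after stage $A_d(m)$. Hence the tests made by stage $T$ have $m_0<m<\lambda_d(T)$.

In $G^1$, each play of level 1 raises an alarm with probability $\frac12$, whatever the column. Round $2^k$ is therefore reached with probability $4^{1-k}$. It has at most $d2^k$ stages, and $\sum_{k\ge1}d2^k4^{1-k}=4d$.

Now let $h\ge2$. In $G^h$ only plays of levels $h-1$ and $d$ can be deficient. We claim that, given the past, a block of length $n$ containing a test of level $h$ passes without an alarm with probability at most $1/n$. Fix a pure strategy of II, and consider the columns he would use if I played row $0$ throughout the block. He does use these columns up to and including the test. A mask before the test raises an alarm, and so does any other column at the test. Thus the test must fall exactly on the first mask of this sequence, which proves the claim.

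Put $m_*=m_0$ if $h=d$, and $m_*=0$ otherwise. Since $A_h(m+1)=A_{h-1}(A_h(m))$, the rounds $n\le A_h(m+1)$ contain at most $2A_h(m)$ plays of level $h-1$. Level $d$ is tested only when $n$ is a value of $A_h$. Hence the rounds $n\le A_h(m_*+1)$ contain at most $3A_h(m_*)$ deficient stages.

For $m>m_*$, the rounds $A_h(m)<n\le A_h(m+1)$ likewise contain at most $3A_h(m)$ deficient stages. They are reached with probability at most
$$\prod_{j=m_*+1}^m\frac1{A_h(j)}\le\frac{2^{-(m-m_*-1)}}{A_h(m)}.$$
The expected total is at most $3A_h(m_*)+6\le3A_d(m_0)+4d$. ∎

We turn to the lower bound, which uses changes of measure in the manner of Lai and Robbins [8]. Fix $T$, a number $L\ge2$, and a strategy $\sigma$ such that
$$L_T(\sigma,G^h)\le L\qquad(1\le h\le d).$$
Let $P$ be the law of player I's history in $G^0$ when II chooses the signs independently and uniformly. Let $N_h(t)$ be the number of stages up to $t$ whose row is at level $h$. Let $\tau_h(m)$ be the $m$-th such stage, or $T$ if there are fewer than $m$ of them by stage $T$. Put $\tau_h(0)=0$.

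**Lemma 2.** *For every $n\ge1$, $P\{\tau_1(n)>4^n\}\le(2L+4)2^{-n}$.*

*Proof.* We may assume that $t=4^n<T$. Let II choose the four columns of $G^1$ uniformly until the first alarm, and play optimally afterwards. Call the resulting law $Q$.

Until the alarm, a row at level 1 has expected payoff $1$, and every other row has expected payoff at most $0$. The expected number of rows at level 1, up to and including the alarm, is at most $2$. Therefore
$$L\ge\tfrac t2\,Q\{\text{no alarm by stage }t\}-2.$$
A history without an alarm has likelihood ratio $2^{-N_1(t)}$ with respect to $P$. Hence $E_P2^{-N_1(t)}\le(2L+4)/t$. Since $\tau_1(n)>t$ implies $N_1(t)<n$, Markov's inequality completes the proof. ∎

For $2\le h\le d$ and $t\ge2$, let $B(h,t)$ be the following event: in stages $t+1,\ldots,T$, at least $t^{2N_h(t)+8}$ rows at level $h-1$ are played before any row at level $h$.

**Lemma 3.** $P(B(h,t))\le4\sqrt{L+1}\,/\,t^2$.

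*Proof.* The event is empty unless $t<T$. Write $B=B(h,t)$, $N=N_h(t)$, $\delta=t^{-N-4}$ and $n=\delta^{-2}$.

Let II play in $G^h$ as follows, always choosing the sign uniformly. At each stage up to $t$ he uses a mask with probability $1/t$. At each later stage he uses a trap with probability $\delta$. Otherwise he uses a quiet column. Call the resulting law $Q$.

Up to stage $t$, every row has expected payoff at most $1/t$. Afterwards, every row has expected payoff at most $0$, and the rows at level $h-1$ have expected payoff $-\delta$. Thus
$$L+1\ge E_Q[\delta n1_B]=E_Q[t^{N+4}1_B].$$

On $B$, let $\xi_1,\ldots,\xi_n$ be the first $n$ payoffs at level $h-1$ after stage $t$, and put $W=\prod_j(1-\delta\xi_j)$. A history which is possible under $P$, and ends at the stage when $B$ is completed, has likelihood ratio
$$t^{-N}(1-1/t)^{N_0(t)}\,W\ge\tfrac14t^{-N}W.$$
It follows that $E_P[W1_B]\le4(L+1)t^{-4}$.

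Under $P$, each $\xi_j$ is a fair sign given the past. Hence, given the first $t$ stages, the partial products of $(1-\delta^2)/(1-\delta\xi_j)$ form a martingale of mean one. Since $(1-\delta^2)^n\ge\frac14$, we obtain $E_P[W^{-1}1_B]\le4$. By the Cauchy–Schwarz inequality, $P(B)^2\le16(L+1)t^{-4}$. ∎

Let $U$ be the least integer $u\ge64$ such that $\tau_1(n)\le4^n$ for all $n\ge u$, and no event $B(h,t)$ with $t\ge u$ occurs.

**Assertion 4.** $E_P\lambda_d(U)\le\lambda_d(L)+O(1)$.

*Proof.* Summing the bounds of Lemmas 2 and 3 gives a constant $C$ such that $P\{U>u\}\le CL/u$ for all $u>0$. Therefore
$$E_P\lambda_d(U/L)=\sum_{m\ge0}P\{U>LA_d(m)\}\le2C.$$
Now apply (2) to $U=L\cdot(U/L)$. ∎

**Assertion 5.** *For $2\le h\le d$ and all $m\ge0$,*
$$\tau_h(m)\le A_h\bigl(m+\lambda_h(U^{10})\bigr).$$

*Proof.* We use induction on $h$, with the hypothesis
$$\tau_{h-1}(n)\le A_{h-1}(2n)\quad\text{for all }n\ge U.\tag{4}$$
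For $h=2$ this is part of the definition of $U$. For $h>2$ it follows from the assertion for $h-1$, because $\lambda_{h-1}(U^{10})\le\lceil10\log_2U\rceil\le U$.

Put $t_m=\max(U,\tau_h(m))$. We claim that
$$t_{m+1}\le A_{h-1}(2t_m^{2m+9}).$$
This is clear if $t_{m+1}=t_m$. Otherwise $t_{m+1}=\tau_h(m+1)$ and $N_h(t_m)=m$, and no row at level $h$ is played strictly between $t_m$ and $t_{m+1}$. Since $B(h,t_m)$ does not occur, fewer than $t_m+t_m^{2m+8}\le t_m^{2m+9}$ rows at level $h-1$ are played before stage $t_{m+1}$. So $t_{m+1}\le\tau_{h-1}(t_m^{2m+9})$, and (4) proves the claim.

Let $y_m=t_m^{3m+10}$. By (1), and since $2(3m+13)\le t_m^{m+1}$,
$$y_{m+1}\le A_{h-1}\bigl(2(3m+13)\,t_m^{2m+9}\bigr)\le A_{h-1}(y_m).$$
As $y_0=U^{10}$, it follows that $\tau_h(m)\le y_m\le A_h(m+\lambda_h(U^{10}))$. ∎

By definition, $\tau_d(N_d(T)+1)=T$. Assertion 5 and (2) therefore give $N_d(T)\ge\lambda_d(T)-\lambda_d(U)-5$. The expected loss under $P$ is $E_PN_d(T)$, so by Assertion 4,
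$$L_T(\sigma,G^0)\ge\lambda_d(T)-\lambda_d(L)-O(1).\tag{5}$$

Write $\Lambda=\lambda_d(T)$, and let $T$ be large. For the lower bounds it suffices to consider strategies for which the measure in question is at most $\Lambda$ in every game of the list. By (3), such a strategy satisfies (5) with $L=\frac32\Lambda$. Hence
$$D_T(\sigma,G^0)\ge L_T(\sigma,G^0)\ge\Lambda-\lambda_d(\Lambda)-O(1).$$

For the upper bounds, take $m_0=\lambda_d(\Lambda)-2$. Then $A_d(m_0)^2\le A_d(m_0+1)<\Lambda$. By Lemma 1 and (3), both measures for $S(m_0)$ are at most $\Lambda-\lambda_d(\Lambda)+2$ in $G^0$, and $O(\sqrt\Lambda)$ in the other games. This proves Theorem 1.

**Corollary.** *Let chance choose $G^h\in\mathcal G_d$ with probability $p_h>0$ ($0\le h\le d$) and inform only player II. With the observations described in Section 2, the value per stage of the $T$-stage Bayesian game is*
$$\frac{p_1}2-\frac{p_0\lambda_d(T)+O(1)}T,$$
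*where the constant depends on $d$ and $p$.*

*Proof.* The total value is $Tp_1/2-\inf_\sigma\sum_hp_hL_T(\sigma,G^h)$. For $S(0)$ the sum is at most $p_0\lambda_d(T)+O(1)$. For any $\sigma$, apply (5) with $L=2+\max_{h\ge1}L_T(\sigma,G^h)$. The sum is then at least
$$p_0\bigl(\lambda_d(T)-\lambda_d(L)-O(1)\bigr)+(L-2)\min_hp_h\ \ge\ p_0\lambda_d(T)-O(1).\qquad∎$$

## 4. Proof of Theorem 2

Constants in this section depend on the list $\mathcal G$. A *signal* is a pair consisting of a row and a payoff. For distributions on signals, write
$$H(Q,Q')=\sum_z\bigl(\sqrt{Q(z)}-\sqrt{Q'(z)}\bigr)^2.$$

Let $\Gamma_0,\ldots,\Gamma_n$ be distinct games of the list, in some order, where $0\le n\le d$. Call a signal *conclusive* if it is impossible in at least one of them. Let $x$ be a mixed strategy of I, and let $y=(y^0,\ldots,y^n)$ consist of a mixed strategy of II in each of these games. We use the following notation:

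- $Q_k$ is the distribution of the signal in $\Gamma_k$, and $H_k=H(Q_k,Q_0)$;
- $q_k$ is the probability that the stage is deficient in $\Gamma_k$;
- $\kappa$ is the probability of a conclusive signal under $Q_0$.

We attach an *auxiliary game* to $\Gamma_0,\ldots,\Gamma_n$. Real numbers
$$a_0,\ b_1,\ a_1,\ \ldots,\ b_n,\ a_n,\ b_{n+1},$$
all at least $2$, are announced in this order. Player I chooses the $a_k$, and II chooses the $b_k$. Put $\gamma=q_0+\sum_{k=1}^nq_k/a_k$. Player II wins if there is a $y$ such that, for every $x$,
$$a_0\kappa\le\gamma,\qquad H_k\le b_k\gamma\quad(1\le k\le n),\qquad1\le b_{n+1}\gamma.\tag{6}$$

The winning set is semialgebraic, and neither player is hurt by increasing his own numbers. By the lemma in the Appendix, there is a positive integer $\nu$ such that either

- I wins by choosing $a_k=(2b_1\cdots b_k)^\nu$, or
- II wins by choosing $b_k=(2a_0\cdots a_{k-1})^\nu$.

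We take one $\nu$ for all the finitely many auxiliary games.

The next proof combines the minimax theorem with a power potential on posterior probabilities. This method is used for regret bounds in [10].

**Lemma 6.** *If I wins every auxiliary game, then $D_T(\mathcal G)$ is bounded.*

*Proof.* There are finitely many pairs consisting of a game of the list and a pure $T$-stage strategy of II. By the minimax theorem, it suffices to give a bound when this pair is drawn from a distribution known to I.

At a given stage, let $\Gamma_0,\ldots,\Gamma_n$ be the games of positive posterior probability, ordered so that these probabilities satisfy $p_0\ge\cdots\ge p_n$. Let $y^k$ be the conditional distribution of the next column, given I's history and $\Gamma_k$. Put $\alpha=1/(2d\nu)$ and $b_k=2p_k^{-\alpha}$ for $1\le k\le n$. Player I's winning replies satisfy $a_0\le C$ and $a_k\le C/p_k$, where $C=2^{(d+1)\nu}$. The probability of a deficient stage is therefore
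$$\sum_kp_kq_k\le C\gamma.$$

As $x$ varies, $\gamma$ takes finitely many values. Choose $b_{n+1}$ so large that $b_{n+1}\gamma<1$ implies $\gamma=0$. Since I wins, some $x$ violates (6). Let I use this $x$. It satisfies
$$\gamma\le C\kappa+\sum_{k=1}^np_k^\alpha H_k.\tag{7}$$

Consider the potential $\Phi(p)=\sum_{k:p_k>0}(1+p_k^\alpha)$, which lies between $0$ and $2(d+1)$. The number of its terms never increases, and it decreases with probability at least $p_0\kappa\ge\kappa/(d+1)$.

Let $\bar Q=\sum_kp_kQ_k$. The expected next value of $p_k^\alpha$ is $p_k^\alpha\sum_zQ_k(z)^\alpha\bar Q(z)^{1-\alpha}$. The inequality $u^\alpha w^{1-\alpha}\le2\alpha\sqrt{uw}+(1-2\alpha)w$ shows that this is at most
$$p_k^\alpha\bigl(1-\alpha H(Q_k,\bar Q)\bigr).$$
Finally, $H_k\le2H(Q_k,\bar Q)+2H(Q_0,\bar Q)$ and $p_k\le p_0$. So the right side of (7) is at most a constant times the expected decrease of $\Phi$. Summing over the stages gives a bound independent of $T$ and of the distribution. ∎

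From now on, suppose that II wins the auxiliary game of $\Gamma_0,\ldots,\Gamma_n$. Then $n\ge1$, since for $n=0$ an optimal $x$ has $\gamma=0$. For each $a=(a_0,\ldots,a_n)$, fix a $y(a)$ which satisfies (6) for every $x$, with $b_k=(2a_0\cdots a_{k-1})^\nu$.

Fix $T$ and let $D=\lceil D_T(\mathcal G)\rceil+1$. Choose $\sigma$ with $D_T(\sigma,G)\le D$ throughout the list. Put $M=2(n+1)D$ and $a_0=4M$. Let $J$ be the largest number of columns in the list, and let $\varepsilon_t=(t+1)^{-2}$.

We define a strategy of II in each $\Gamma_k$. For $1\le k\le n$ he maintains numbers $a_k(t)$ and $u_k(t)$, starting from $a_k(0)=4$ and $u_k(0)=1$. Stage $t$ proceeds as follows.

1. Let $y=y(a_0,a_1(t-1),\ldots,a_n(t-1))$. In $\Gamma_0$, play $y^0$. In $\Gamma_k$, $k\ge1$, play a uniform column with probability $\varepsilon_t$, and $y^k$ otherwise.
2. Divide the probability of the observed payoff, in the row played, under the strategy for $\Gamma_k$ by the corresponding probability for $\Gamma_0$. Let $R_k(t)$ be the square root of this ratio.
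3. If $u_k(t-1)R_k(t)<\frac12$, say that $k$ *drops* at $t$, and set
$$u_k(t)=1,\qquad a_k(t)=4Ja_k(t-1)/\varepsilon_t.$$
Otherwise set $u_k(t)=\min(1,u_k(t-1)R_k(t))$ and $a_k(t)=a_k(t-1)$.

These rules depend only on the signals. After a conclusive signal, or one of probability zero in $\Gamma_0$, II plays arbitrarily.

Below, probabilities and expectations refer to play in $\Gamma_0$. Let $\theta$ be the first stage with a conclusive signal, or $T$ if there is none by then. Let $\gamma_t$ be the value of $\gamma$ at stage $t$, computed from $x_t$ and the current $a$ and $y$.

**Assertion 7.** *We have $E\sum_{t\le\theta}\gamma_t\le M$. The probability of a conclusive signal by stage $T$ is at most $\frac14$.*

*Proof.* The likelihood ratio of I's history in $\Gamma_k$ to that in $\Gamma_0$ is $W_k(t)=\prod_{s\le t}R_k(s)^2$. For $t<\theta$ the signal is possible in $\Gamma_k$, so $R_k(t)^2\ge\varepsilon_t/J$. Induction on $t$, using rule 3 and $u_k\ge\frac12$, gives
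$$W_k(t)\ge\frac{4u_k(t)^2}{a_k(t)}\ge\frac1{a_k(t)}\qquad(t<\theta).$$
In $\Gamma_k$, stage $t$ is deficient with conditional probability at least $(1-\varepsilon_t)q_k\ge q_k/2$. By a change of measure,
$$D\ge\tfrac12E\sum_{t\le\theta}\frac{q_k}{a_k(t-1)}\qquad(1\le k\le n).$$
Also $D\ge E\sum_{t\le\theta}q_0$. Adding these bounds proves the first statement. The second follows from $a_0\kappa\le\gamma$. ∎

By convention, the index $n+1$ drops at every stage. For $s<\theta$ and $0\le k\le n$, let $e_k(s)$ be the first stage after $s$ at which one of $1,\ldots,k$ drops, or $\theta$ if that comes first. In particular, $e_0(s)=\theta$.

For $1\le k\le n+1$, let $\Delta_k(s)$ be the number of drops of $k$ in the stages $s<t\le e_{k-1}(s)$. Throughout these stages, the number $b_k$ in (6) equals
$$b_k(s)=\bigl(2a_0a_1(s)\cdots a_{k-1}(s)\bigr)^\nu.$$

**Assertion 8.** *For $0\le s<T$ and $1\le k\le n+1$,*
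$$E\bigl[1_{\{s<\theta\}}\,\Delta_k(s)/b_k(s)\bigr]\le7M.$$

*Proof.* For $k=n+1$, use $1\le b_{n+1}\gamma$ and Assertion 7.

Let $k\le n$. Condition on the history before stage $t$ and on $x_t$. Write $u=u_k(t-1)$ and $R=R_k(t)$. Let $\tilde H$ be the value of $H$ for the actual signal distributions in $\Gamma_k$ and $\Gamma_0$. Since $H$ is convex and at most $2$,
$$\tilde H\le H_k+2\varepsilon_t\le b_k\gamma_t+2\varepsilon_t.$$
Moreover, $E(1-R)=\tilde H/2$ and $E(1-R)^2\le\tilde H$. Rule 3 gives
$$E\left[(1-u_k(t))^2+\tfrac141_{\{k\text{ drops at }t\}}\right]\le E(1-uR)^2\le(1-u)^2+\tilde H.$$

Sum over $s<t\le e_{k-1}(s)$, using $(1-u_k(s))^2\le\frac14$ and $\sum_t\varepsilon_t<1$. Given the history through stage $s$, the expectation of $\Delta_k(s)$ is at most that of $9+4b_k(s)\sum_{t\le\theta}\gamma_t$. The expectation in the assertion is thus at most $9+4M\le7M$. ∎

Let $K=28(n+1)M$. By Markov's inequality, the probability that $\Delta_k(s)>K(s+1)^2b_k(s)$ for some $k$ and some $s<\theta$ is at most $\frac14\sum_{s\ge0}(s+1)^{-2}<\frac12$. Together with Assertion 7, this shows that there is a play in which $\theta=T$ and
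$$\Delta_k(s)\le z(s):=K(s+1)^2b_{n+1}(s)\quad\text{for all }k\text{ and all }s<T.$$
Note that $z(T)\ge T$ and $z(0)=O(D^{\nu+1})$.

It remains to bound the length of this play. The counting is of the kind used for controlled sequences [5].

The stage $t=e_n(s)$ satisfies $t+1\le s+1+z(s)\le2z(s)$. None of $1,\ldots,n$ drops strictly between $s$ and $t$, so
$$z(t)\le z(s)\,(t+1)^2\bigl(4J(t+1)^2\bigr)^{n\nu}.$$
Hence $z(e_n(s))\le z(s)^\beta$ for a constant integer $\beta$.

Define $f_0(z)=z^\beta$ and $f_{j+1}(z)=f_j^{(z+1)}(z)$, where the superscript denotes iteration. The stage $e_{k-1}(s)$ is reached from $s$ by at most $\Delta_k(s)+1\le z(s)+1$ applications of $e_k$. By induction on $j$, we obtain $z(e_{n-j}(s))\le f_j(z(s))$. Taking $j=n$ and $s=0$ gives
$$T\le f_n(z(0))\le f_d(z(0)).$$

For large $z$ we have $f_1(z)=z^{\beta^{z+1}}\le A_1^{(3)}(z)$. If $f_j(z)\le A_j^{(3)}(z)$ for large $z$, then, since $z\le A_{j+1}(z)$,
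$$f_{j+1}(z)\le A_j^{(3z+3)}(z)\le A_{j+1}(4z+3)\le A_{j+1}^{(3)}(z).$$
Thus $f_d(z)\le A_d(4z+3)$ for $d\ge2$ and large $z$. It follows that $\lambda_d(T)=O(D^{\nu+1})$.

For a list of two games we have $n=1$, and $T\le f_1(z(0))$ gives $\log\log T=O(D^{\nu+1})$. Together with Lemma 6, this proves Theorem 2.

## 5. Discussion

The proof of Theorem 2 gives a criterion: $D_T(\mathcal G)$ is bounded exactly when I wins every auxiliary game. This is a first-order statement about real numbers, so it is decidable for lists with rational entries.

Megiddo [12] also raised the question of discounting. Take the discount factor $1-1/N$. For $\mathcal G_d$, the optimal total discounted loss is $(1+o(1))\lambda_d(N)$ as $N\to\infty$. For the upper bound, the discounted loss of $S(0)$ is an average of its $T$-stage losses, with $T$ geometric of mean $N$, and Lemma 1 and (2) apply. For the lower bound, discounting changes the total loss of the first $\lfloor\sqrt N\rfloor$ stages by at most $1$, and II can play optimally afterwards. Theorem 1 and (2) then apply.

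Our strategy relies on the list being correct. This reliance can be removed at an arbitrarily slowly growing cost. The theorem of [12] provides a strategy $\mu$ such that, in every game with $2d$ rows and against every opponent, the liminf of the average payoff is almost surely at least the value.

**Proposition.** *Let $g$ be positive, nondecreasing and unbounded. There is a strategy which has the same guarantee as $\mu$, and whose loss in each game of $\mathcal G_d$ is at most $\lambda_d(T)+g(T)+O(1)$ for all $T$.*

*Proof.* Insert into $\mu$ a play of level 1 at every square-numbered step. This preserves its guarantee.

We use two phases, each with a target $w$ and a routine $\rho$. The first has $w=0$ and $\rho=S(0)$, and lasts until a payoff $2$ is received. The second has $w=\frac12$, and $\rho$ always plays level 1. Each phase starts with a new clock $t$ and a new copy of $\mu$. Both $\rho$ and $\mu$ see only their own stages. Let $Y$ and $Z$ be the sums of payoff minus $w$ over the earlier stages of the phase given to $\rho$ and to $\mu$, respectively. Give stage $t$ to $\mu$ if $Z>-g(t)$ or $Y<-t^{2/3}$, and to $\rho$ otherwise.

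Consider the last phase in an arbitrary game of value $v$. If $v\le w$, the guarantee follows from that of $\mu$ and from $Y\ge-t^{2/3}-O(1)$. Suppose $v>w$. Since $g$ is unbounded, $\mu$ receives infinitely many stages. Hence $Z\to\infty$ almost surely, and $\mu$ eventually receives every stage.

Now consider a game of the list. In $G^1$ the first phase has bounded expected length, because its first $t$ stages include at least $2\log_2t-O(1)$ plays of level 1. In every other case $w$ is the true value.

The stages of $\rho$ then cost at most $\lambda_d(T)+O(1)$ in expectation, by Lemma 1 in the first phase and by optimality in the second. The stages of $\mu$ cost $-Z\le g(T)+\frac32(1+V)$, where $V$ counts the stages with $Y<-t^{2/3}$. In the first phase $V$ is bounded, since $Y\ge-O(\log t)$. In the second phase $EV$ is bounded by Azuma's inequality, since $Y$ is a submartingale with bounded increments. ∎

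Finally, we do not know whether Theorem 2 holds for $L_T$. Our proof uses the fact that a count of stages has no negative terms, whereas a loss can be offset by gains elsewhere. It remains open whether some finite list has an unbounded loss that grows more slowly than every $\lambda_d$.

## Appendix

We use two standard facts [4, Sections 2.2 and 2.6]. A set defined from semialgebraic sets by a first-order formula is semialgebraic. A real semialgebraic function on a half-line $[z_0,\infty)$ is eventually bounded by a power of its argument.

**Lemma.** *Two players alternately announce real numbers, each at least $2$, for a fixed finite number of moves. Suppose that the winner is determined by a semialgebraic set, and that he still wins if his numbers are increased or his opponent's are decreased. Then, for all sufficiently large integers $\nu$, one of the players wins by always announcing $(2\pi)^\nu$, where $\pi$ is the product of his opponent's earlier numbers.*

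*Proof.* A game with finitely many moves is determined. Consider the player who has a winning strategy. His winning positions of any given length form a semialgebraic set, with the same monotonicity as in the hypothesis.

Suppose that the rule with exponent $\nu$ keeps the position winning through his first $j$ moves. This is trivially true for $j=0$. Given $z\ge2$, consider all positions just before his next move in which he has used exponent $2\nu$ and the opponent's numbers are at most $z$.

In such a position, round the opponent's numbers up to integers. This at most squares them. Replace the player's own numbers by his replies to these integers with exponent $\nu$. The new position is winning, and it is no better for him than the original one. Only finitely many new positions arise. Hence a single number is a winning next move in all the positions considered.

Let $f(z)$ be the infimum of such numbers. The function $f$ is finite, nondecreasing and semialgebraic. So there is an integer $\nu'$ with $f(z)<z^{\nu'}$ for all $z\ge2$. Taking $z=2\pi$, and using monotonicity, we see that every exponent at least $\max(2\nu,\nu')$ works for $j+1$ moves. Induction completes the proof. ∎
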